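\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{innermech}{Mechanism}
\newenvironment{mechanism}[1]
{\renewcommand\theinnermech{#1}\innermech}{\endinnermech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Randomized Strategyproof Mechanisms for Additively Separable Hedonic Games: A Linear Barrier and a Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well randomized strategyproof mechanisms without payments can approximate the social welfare in additively separable hedonic games with $n$ agents. For duplex valuations, that is, values in $\{-1,0,1\}$, the best known lower bound on the approximation ratio was $2$. We show that the optimal ratio is $\Theta(n)$: up to a constant factor, no mechanism beats pairing the agents at random. The lower bound holds even if valuations are drawn independently from known distributions and truthfulness is only required in the Bayesian sense. We then classify all fixed sets of admissible values by an explicit criterion. The optimal ratio is either $1$, or between $\Omega(n/\log n)$ and $n$, or unbounded. Finally, for two values $\{-x,1\}$, where $x>0$ may depend on $n$, the optimal ratio is $1+n\min\{x,1/x\}$ up to a logarithmic factor, and up to a constant factor when $x\ge 11$. None of the lower bounds uses a complexity assumption.
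\end{abstract}

\section{Introduction}

When people are divided into teams, each of them cares about who her teammates are. Hedonic games \cite{DG80} are the standard model of this situation. In an \emph{additively separable hedonic game} (ASHG) \cite{BJ02}, every agent assigns a value to every other agent and adds up the values of her teammates. A designer who wants a partition of high social welfare must ask the agents for these values, and usually cannot use money to keep them honest.

Flammini, Monaco and Zhang \cite{FMZ17} asked how much welfare a strategyproof mechanism can guarantee in this setting (see \cite{FKMZ21} for the journal version, with Kodric). They settled two extreme cases. With non-negative values the grand coalition is optimal, and with arbitrary values no bounded ratio is possible. In between lie the \emph{duplex} valuations, where each agent regards every other one as a friend, a neutral or an enemy, with values $1$, $0$ and $-1$. Here they proved a lower bound of $n-2$ for deterministic mechanisms, but only of $2$ for randomized ones. Besides closing the gaps for duplex valuations, they asked whether randomization helps significantly, what happens when valuations are drawn from a distribution, and what happens when coalition sizes are constrained.

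There was reason to hope that randomization helps a great deal. In the closely related \emph{friends appreciation} games, the best known deterministic ratio is $n$, while a randomized mechanism has ratio $4$ \cite{FKV22}. We show that this is an exception.

\medskip\noindent{\bf Our Contribution.}
For a set $V$ of admissible values, let $\rho_V(n)$ be the best approximation ratio of a randomized strategyproof mechanism, with no limit on running time. Table~\ref{table} collects our bounds.

Our main result is that $n/36\le\rho_{\{-1,0,1\}}(n)\le n$. The new part is the lower bound. It holds on average over one product distribution, and for all Bayesian strategyproof mechanisms. It also gives two further tight bounds for duplex valuations. If a lie is allowed to gain up to $\varepsilon$, the optimal ratio is $\Theta(1+n/(1+\varepsilon))$, so a constant ratio requires tolerating gains linear in $n$. If coalitions may contain at most $k$ agents, the optimal ratio is $\Theta(k)$, and it is attained by a mechanism that tosses a single coin.

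We then prove a trichotomy for every fixed $V\subseteq\mathbb{R}$. If $V$ does not contain values of both signs, then $\rho_V(n)=1$. Otherwise, consider all sums of a positive and a negative element of $V$. If one sum is positive and another is negative, no bounded ratio is possible. In the remaining case, $\rho_V(n)$ lies between $\Omega(n/\log n)$ and $n$.

Finally, we let the values depend on $n$. For $V=\{-x,1\}$ the ratio is governed by $\kappa=n\min\{x,1/x\}$, and it is bounded if and only if $\kappa$ is. Thus the two classical domains known to admit constant ratios, friends appreciation ($x=1/n$) and enemies aversion ($x=n$), mark exactly the two thresholds at which a constant ratio becomes possible.

The lower bounds of \cite{FMZ17} compare two instances that differ in one declaration. Ours add up the incentive constraints of linearly many agents. Each of these agents is either \emph{mild} or \emph{hostile}, and a good partition needs many mild agents to share a coalition with some of their enemies. A mild agent can pose as hostile, so hostile agents must be made to do the same, and this multiplies the cost of enmity. We choose instances in which the multiplication turns the quadratic part of the welfare from indefinite into negative semidefinite. Only a linear term survives, while the optimum is quadratic.

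We do not determine the optimal deterministic ratio for duplex valuations.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Values & L. B. & U. B.\\ \hline
$\{-1,0,1\}$ & $n/36$ & $n$\\
$\{-1,0,1\}$, coalition size $\le k$ & $k/36$ & $4(k-1)$\\
$\{-1,0,1\}$, lies gain $\le\varepsilon$ & $n/(36+6\varepsilon)$ & $O(1+n/(1+\varepsilon))$\\ \hline
$\{-x,1\}$, $x\ge 11$ & $n/(320x)$ & $O(1+n/x)$\\
$\{-x,1\}$, $0<x\le 11$ & $\Omega(xn/\log(xn+2))$ & $O(1+xn)$\\ \hline
fixed $V$, both signs, consistent & $\Omega(n/\log n)$ & $n$\\ \cline{2-3}
fixed $V$, not consistent & \multicolumn{2}{c|}{Unbounded}\\ \hline
\end{tabular}
\caption{Lower and upper bounds for randomized mechanisms. Consistent sets are defined in Section~\ref{sec:prelim}.}
\label{table}
\end{table}

\medskip\noindent{\bf Related Work.}
The closest work is \cite{FMZ17,FKMZ21}; see \cite{V23} for a survey. To our knowledge, their bound of $2$ was the best randomized lower bound for duplex ASHGs. A linear randomized upper bound is elementary, and we claim no novelty for it. Wright and Vorobeychik \cite{WV15} study size constraints under non-negative values.

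Friends appreciation and enemies aversion were introduced by Dimitrov et al.\ \cite{DBHS06}. Flammini, Kodric and Varricchio \cite{FKV22} give strategyproof mechanisms with constant ratio for both: a randomized one for the former and an exponential-time one for the latter. Our Mechanisms $\M_2$ and $\M_3$ are variants of ideas in these two papers. We use them on small random blocks of agents, and we analyze them in full.

Welfare in ASHGs is NP-hard to approximate within $n^{1-\varepsilon}$, even for restricted values \cite{FKV22,B25}. Our bounds show that incentives alone cause a loss of this order. They contrast with results for the weaker requirement of non-obvious manipulability, under which the optimum is attainable for duplex valuations \cite{FFV25}.

Adding multiples of incentive constraints to the objective, so as to obtain virtual valuations, is a standard technique in auction theory \cite{M81,CDW16}. Lemma~\ref{lem:virtual} is a simple instance of it without payments, and our contribution lies in the distributions to which it is applied. Scanning the agents in both directions, as $\M_1$ does, is an idea from impartial selection \cite{BFK17}.

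\medskip\noindent{\bf Paper organization.}
Section~\ref{sec:prelim} contains the definitions and three tools. Sections~\ref{sec:duplex}, \ref{sec:two} and \ref{sec:general} treat duplex, two-valued and general valuations. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $V\subseteq\mathbb{R}$ be non-empty. Agent $i$ has a private valuation $v_i$ with $v_i(j)\in V$ for $j\ne i$, and $v_i(i)=0$. We call $j$ a \emph{friend} of $i$ if $v_i(j)>0$ and an \emph{enemy} of $i$ if $v_i(j)<0$. An outcome is a partition $\C$ of $N$ into coalitions, and $\C^i$ is the coalition containing $i$. The utility of $i$ is $u_i(\C)=\sum_{j\in\C^i}v_i(j)$, and the social welfare is $SW(\C)=\sum_i u_i(\C)$. We write $\OPT$ for the maximum welfare, and $\OPT_k$ for the maximum over partitions whose coalitions have at most $k$ members.

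A mechanism $\M$ maps declared valuations $\mathbf d=(d_1,\dots,d_n)$ to a distribution over outcomes. It is \emph{$\varepsilon$-strategyproof} if, whatever the others declare, no agent can raise her expected utility by more than $\varepsilon$ by lying. It is \emph{strategyproof} if this holds with $\varepsilon=0$, and \emph{universally strategyproof} if it is a distribution over deterministic strategyproof mechanisms.

A mechanism has \emph{ratio} $r<\infty$ if $\E[SW(\M(\mathbf d))]\ge\OPT(\mathbf d)/r$ for all $\mathbf d$. In particular, its expected welfare is never negative, so it is acceptable in the sense of \cite{FMZ17}. Let $\rho_V(n)\in[1,\infty]$ be the infimum of the ratios of strategyproof mechanisms. This quantity is unchanged if $V$ is scaled by a positive number, and it cannot increase if $V$ is replaced by a subset.

A \emph{prior} is a finitely supported distribution of valuation profiles under which $v_1,\dots,v_n$ are independent. Given a prior and a mechanism, let $X_i(d)$ be the vector whose $j$-th entry is the probability that $j\in\C^i$ when $i$ declares $d$ and the others declare valuations drawn from the prior. The mechanism is \emph{$\varepsilon$-Bayesian strategyproof} if
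\begin{equation}\label{eq:bic}
w\cdot X_i(w)\ \ge\ w\cdot X_i(d)-\varepsilon
\end{equation}
for every $i$ and all $w,d$ in the support of $v_i$. An $\varepsilon$-strategyproof mechanism satisfies \eqref{eq:bic} for every prior. If it has ratio $r$, then also $\E[SW]\ge\E[\OPT]/r$ for every prior.

\medskip\noindent{\bf Graph representation.}
We view a profile as a complete directed graph in which arc $(i,j)$ has weight $v_i(j)$. The \emph{weight of the pair} $\{i,j\}$ is $v_i(j)+v_j(i)$. The welfare of a partition is the total weight of the pairs inside its coalitions.

\medskip\noindent{\bf Virtual valuations.}
All our priors have the following form, for some $B\subseteq N$, $\pi\in(0,1)$ and $-x\in V$. Each agent $i\in B$ is \emph{mild} with probability $\pi$, and then draws her valuation from a distribution with mean vector $\mu_i$. Otherwise she is \emph{hostile}, and gives value $-x$ to all other agents. For $\lambda\ge0$ and $j\neq i$, define
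\[
\varphi_i(j)=
\begin{cases}
v_i(j) & \text{if } i\notin B,\\
(1+\lambda)\,v_i(j) & \text{if $i$ is mild},\\
-x-\frac{\lambda\pi}{1-\pi}\,\mu_i(j) & \text{if $i$ is hostile},
\end{cases}
\]
and put $\varphi_i(i)=0$. The \emph{virtual welfare} $\Phi(\C)$ is the welfare of $\C$ under the valuations $\varphi_i$.

\begin{lemma}\label{lem:virtual}
Under such a prior, every $\varepsilon$-Bayesian strategyproof mechanism satisfies
\[
\E[SW]\ \le\ \E\big[\max_{\C}\Phi(\C)\big]+\lambda\pi\varepsilon|B|.
\]
\end{lemma}

\begin{proof}
Let $\C$ be the outcome of the mechanism. Fix $i\in B$, let $h$ be her hostile valuation, and let $w$ be drawn from her mild distribution. By independence,
\[
\E\Big[\sum_{j\in\C^i}\varphi_i(j)\Big]-\E[u_i(\C)]
=\pi\lambda\,\E_w[w\cdot X_i(w)]-(1-\pi)\frac{\lambda\pi}{1-\pi}\,\mu_i\cdot X_i(h).
\]
Averaging \eqref{eq:bic} over $w$, with $d=h$, shows that the right-hand side is at least $-\lambda\pi\varepsilon$. For $i\notin B$ the left-hand side is zero. Summing over all agents gives $\E[SW(\C)]\le\E[\Phi(\C)]+\lambda\pi\varepsilon|B|$.
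\end{proof}

\noindent{\bf Random blocks.}
The next lemma extends a mechanism from few agents to many.

\begin{lemma}\label{lem:blocks}
Let $2\le k\le n$, and suppose that some mechanism for $k$ agents has ratio $r$. Then there is a mechanism for $n$ agents with ratio $2rn/(k-1)$, and with ratio $rn$ if $k=2$. It is $\varepsilon$-strategyproof, or universally strategyproof, if the original mechanism is.
\end{lemma}

\begin{proof}
Choose $\lfloor n/k\rfloor$ disjoint blocks of $k$ agents uniformly at random. Run the given mechanism in each block on the values declared between its members, and leave the other agents alone. The blocks do not depend on the declarations, so the incentive properties are preserved.

Every pair lies inside a block with the same probability
\[
\beta=\frac{\lfloor n/k\rfloor\, k(k-1)}{n(n-1)}.
\]
Intersecting an optimal partition with the blocks therefore gives expected welfare $\beta\cdot\OPT$, and the mechanism obtains at least a $1/r$ fraction of this. Finally, $\beta\ge(k-1)/(2n)$, and $\beta\ge1/n$ if $k=2$.
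\end{proof}

We call $V$ \emph{consistent} if the sums $p+q$ with $p,q\in V$ and $p>0>q$ are all non-negative or all non-positive. The sets $\{-x,1\}$ and $\{-x,0,1\}$ are consistent for every $x>0$.

\begin{lemma}\label{lem:pairs}
If $V$ is consistent, there is a universally strategyproof mechanism with ratio $n$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:blocks}, it suffices to give an optimal deterministic strategyproof mechanism for two agents. If the sums above are all non-positive, join the two agents exactly when neither declares a negative value. Otherwise, join them exactly when at least one declares a positive value. Both rules join every pair of positive weight and no pair of negative weight. Under both rules, a truthful agent is joined with a friend whenever some declaration achieves this, and is separated from an enemy whenever some declaration achieves that.
\end{proof}

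\section{Duplex valuations}\label{sec:duplex}

In this section $V=\{-1,0,1\}$. We begin with the lower bound. The case $k=n$, $\varepsilon=0$ is the original problem.

\begin{theorem}\label{thm:duplex}
For all $12\le k\le n$ there is a prior over duplex valuations under which, for every $\varepsilon\ge0$, every $\varepsilon$-Bayesian strategyproof mechanism satisfies
\[
\E[SW]\ \le\ \frac{36+6\varepsilon}{k}\;\E[\OPT_k].
\]
\end{theorem}

\begin{proof}
Let $t=\lfloor k/12\rfloor$. Take a set $A$ of $8t$ agents, split into classes $A_1,\dots,A_8$ of size $t$, and a disjoint set $B$ of $4t$ agents. The valuations are as follows, and all unspecified values are $0$:
\begin{itemize}
\item an agent of $A_c$ gives value $1$ to every agent of $B$, and value $-1$ to every other agent of $A_c$;
\item an agent of $B$ is mild with probability $\pi=1/2$, and then gives value $-1$ to every other agent of $B$;
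\item otherwise she is hostile, and gives value $-1$ to all other agents.
\end{itemize}
Let $G$ be the number of mild agents. Then $\E[G]=2t$ and $\E[G(G-1)]=t(4t-1)$. The coalition formed by $A$ and the mild agents has at most $k$ members, so
\begin{equation}\label{eq:optduplex}
\E[\OPT_k]\ \ge\ \E\big[8t\,(G-t+1)-G(G-1)\big]=4t^2+9t .
\end{equation}

Now apply Lemma~\ref{lem:virtual} with $\lambda=1$. A mild agent has virtual value $-2$ for the other agents of $B$, and $0$ for the rest. A hostile agent has virtual value $0$ for the agents of $B$, and $-1$ for the rest. Consider a coalition with $\alpha_c$ agents of $A_c$, $g$ mild agents and $h$ hostile agents, and put $\alpha=\sum_c\alpha_c$. Since $\sum_c\alpha_c^2\ge\alpha^2/8$, its virtual welfare is at most
\begin{align*}
&\alpha(g+h)-\sum_{c}\alpha_c(\alpha_c-1)-2g(g+h-1)-h\alpha\\
&\qquad\le\ \alpha g-\frac{\alpha^2}{8}+\alpha-2g^2+2g
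\ =\ \alpha+2g-\frac{(\alpha-4g)^2}{8}\ \le\ \alpha+2g .
\end{align*}
Hence every partition has virtual welfare at most $8t+2G$, and Lemma~\ref{lem:virtual} gives
\[
\E[SW]\le 12t+2\varepsilon t.
\]
The theorem follows from \eqref{eq:optduplex}, because $4t+9\ge k/3$.
\end{proof}

By the revelation principle, the bound with $\varepsilon=0$ also applies to every Bayes--Nash equilibrium of every indirect protocol for forming coalitions without payments.

We next give a mechanism that matches the bound for every $k$. It forms only pairs, and uses one random bit.

\begin{mechanism}{$\M_1$}
Given the declarations $\mathbf d$, proceed as follows.
\begin{enumerate}
\item Scan the pairs $\{i,j\}$ in a fixed order. Match $i$ and $j$ if both are unmatched and $d_i(j)=d_j(i)=1$.
\item Toss a fair coin, and accordingly order the remaining agents by increasing or by decreasing index. In this order, each agent $i$ picks and is matched to the first unmatched agent $j$ preceding her with $d_i(j)=1$ and $d_j(i)\ge0$, if there is one.
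\item Return the matched pairs, and leave all other agents alone.
\end{enumerate}
\end{mechanism}

\begin{theorem}\label{thm:coin}
For duplex valuations, $\M_1$ is universally strategyproof, and its expected welfare is at least $\OPT_k/(4(k-1))$ for every $k\ge2$.
\end{theorem}

\begin{proof}
Fix the coin and the declarations of all agents except $i$. A truthful agent is never matched to an enemy, and no agent gets more than $1$. So assume that $i$ gets $0$ when truthful, and consider any lie.

In the truthful run, $i$ is not matched in step~1. Suppose the lie matches her to $j$ in step~1. Then $d_j(i)=1$, and the two runs agree up to that point. Hence $v_i(j)\ne1$, and the lie gains nothing.

Otherwise step~1 ends with the same matching in both runs, and no remaining friend $j$ of $i$ has $d_j(i)=1$. Thus $i$ cannot gain by being picked in step~2. The turns before her own do not depend on her declaration. At her turn no friend is available, since she would have picked one when truthful. So she cannot gain by picking either.

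For the welfare bound, call an arc $(i,j)$ \emph{good} if $d_i(j)=1$ and $d_j(i)\ge0$. The weight of a pair is at most its number of good arcs. Hence $\OPT_k$ is at most the number of good arcs inside the coalitions of a partition attaining it. Let $m_0$ be the number of pairs formed in step~1, and let $m_1,m_2$ be the numbers formed in step~2 under the two orders.

At most $4(k-1)m_0$ of the counted arcs have an endpoint matched in step~1. Every other good arc points backwards in one of the two orders, and so has an endpoint matched under that order. Two agents remaining after step~1 are joined by at most one good arc. Therefore
\[
\OPT_k\le4(k-1)m_0+2(k-1)(m_1+m_2).
\]
The expected welfare of $\M_1$ is $2m_0+(m_1+m_2)/2$, which proves the bound.
\end{proof}

\begin{corollary}\label{cor:duplex}
For duplex valuations, the following hold with absolute constants.
\begin{enumerate}
\item $n/36\le\rho_{\{-1,0,1\}}(n)\le n$.
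\item If both the mechanism and the optimum are restricted to coalitions of size at most $k$, where $2\le k\le n$, the optimal ratio of a strategyproof mechanism is $\Theta(k)$.
\item For every $\varepsilon\ge0$, the optimal ratio of an $\varepsilon$-strategyproof mechanism is $\Theta(1+n/(1+\varepsilon))$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:duplex} and the fact that every ratio is at least $1$. Lemma~\ref{lem:pairs} gives the upper bound in item~1, and in item~3 for $\varepsilon<2$. Theorem~\ref{thm:coin} gives the upper bound in item~2.

For $\varepsilon\ge2$, let $k=\min\{n,\lfloor\varepsilon/2\rfloor+1\}$. With $k$ agents, all utilities lie in $[-(k-1),k-1]$, so returning an optimal partition is $\varepsilon$-strategyproof. If $k=n$ this has ratio $1$. Otherwise Lemma~\ref{lem:blocks} gives ratio $8n/\varepsilon$.
\end{proof}

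\section{Two-valued valuations}\label{sec:two}

In this section $V=\{-x,1\}$, where $x>0$ may depend on $n$. Since neutral values are no longer available, we need different priors. The first one handles large $x$.

\begin{theorem}\label{thm:large}
For every $x\ge11$, we have $\rho_{\{-x,1\}}(n)\ge n/(320x)$.
\end{theorem}

\begin{proof}
Choose an integer $r$ such that $y=(1+x)/r$ lies in $[9/8,5/4]$. This is possible because the admissible values of $r$ form an interval of length $4(1+x)/45>1$. Note that $r\le x$. If $n<8r$ the claim is trivial. Otherwise let $t=\lfloor n/(8r)\rfloor$, so that $rt\ge n/16$.

Take disjoint classes $A_1,\dots,A_r$ of size $t$ and $B_1,\dots,B_r$ of size $7t$, with unions $A$ and $B$. The valuations are as follows:
\begin{itemize}
\item an agent of $A_c$ gives value $-x$ to the other agents of $A_c$, and $1$ to everybody else;
\item an agent of $B_c$ is mild with probability $\pi=1/7$, and then gives value $-x$ to the other agents of $A_c\cup B_c$, and $1$ to everybody else;
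\item hostile agents, and agents outside $A\cup B$, give value $-x$ to all others.
\end{itemize}
Consider a coalition consisting of $\alpha_c$ agents of $A_c$ and $g_c$ mild agents of $B_c$, for $c=1,\dots,r$. Put $\alpha=\sum_c\alpha_c$, $g=\sum_c g_c$ and $s=\alpha+g$. A member from $A_c$ has utility $s+x-(1+x)\alpha_c$, and a member from $B_c$ has utility $s+x-(1+x)(\alpha_c+g_c)$.

First take the coalition formed by $A$ and all mild agents. Then $\alpha_c=t$, $\E[g_c]=t$, $\E[g_c^2]\le t^2+t$ and $\E[s]=2rt$. Thus
\begin{align*}
\E[\OPT]&\ge\E\Big[s^2+xs-(1+x)\sum_c(t^2+tg_c+g_c^2)\Big]\\
&\ge4r^2t^2+2xrt-(1+x)r(3t^2+t)\ \ge\ (4-3y)r^2t^2\ \ge\ \frac{r^2t^2}{4}.
\end{align*}

Now apply Lemma~\ref{lem:virtual} with $\lambda=3$, so that $\lambda\pi/(1-\pi)=1/2$. All virtual values are at most $4$. The virtual values given by hostile agents, and by agents outside $A\cup B$, are at most $-x/2<-4$. Removing these agents from their coalitions therefore does not decrease $\Phi$, and we need only consider coalitions of the form above. Such a coalition has virtual welfare
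\[
(\alpha+4g)(\alpha+g)-(1+x)\sum_c(\alpha_c+2g_c)^2+x(\alpha+4g).
\]
The first term equals $(\alpha+2g)^2+\alpha g$, which is at most $\frac98(\alpha+2g)^2$. By the Cauchy--Schwarz inequality, the subtracted term is at least $y(\alpha+2g)^2$. So the virtual welfare of the coalition is at most $x(\alpha+4g)$.

Summing over the coalitions and taking expectations, Lemma~\ref{lem:virtual} gives $\E[SW]\le5xrt$ for every strategyproof mechanism. Its ratio is therefore at least $rt/(20x)\ge n/(320x)$.
\end{proof}

For smaller $x$ we make the individual values random. Every pair then has negative virtual weight on average, and a partition can profit only from fluctuations.

\begin{theorem}\label{thm:small}
There is an absolute constant $c>0$ such that, for all $0<x\le11$,
\[
\rho_{\{-x,1\}}(n)\ \ge\ c\,\frac{xn}{\ln(xn+2)} .
\]
\end{theorem}

\begin{proof}
By taking $c$ small we may assume $n\ge4$. Let $\delta=x/44$. Split the agents into a set $A$ of size $a=\lfloor n/4\rfloor$ and a set $B$ of size $b=n-a$. Then $a\ge n/8$ and $3a\le b\le6a$.

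Each agent of $B$ is mild with probability $\pi=1/3$, and hostile otherwise. The values given by agents of $A$ and by mild agents are drawn independently from $\{-x,1\}$. Their mean is $4\delta$ on the arcs from $A$ to $B$, and $-\delta$ on all other arcs. Both means lie in $[-x,1]$, so these distributions exist.

The coalition formed by $A$ and the mild agents shows that
\begin{equation}\label{eq:optsmall}
\E[\OPT]\ \ge\ (4\delta-\delta)\frac{ab}{3}-\delta a^2-\delta\frac{b^2}{9}
\ =\ \delta a^2+\delta\,\frac{(b-3a)(6a-b)}{9}\ \ge\ \frac{xn^2}{2816}.
\end{equation}

Apply Lemma~\ref{lem:virtual} with $\lambda=4$, and condition on the set of mild agents. The virtual pair weights $W_{ij}=\varphi_i(j)+\varphi_j(i)$ are then independent, and they lie in $[-10x,10]$. The virtual values given by a mild agent have mean $-5\delta$, and those given by a hostile agent equal $-x+2\delta=-42\delta$. It follows that $\E[W_{ij}]\le-\delta$ for every pair.

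A value with mean $\mu\in\{-\delta,4\delta\}$ has variance $(1-\mu)(x+\mu)\le2x$. Hence $W_{ij}$ has variance at most $100x$. Moreover, $|W_{ij}-\E W_{ij}|\le120$. Let $\theta=1/4400$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E[e^{\theta W_{ij}}]\le e^{-\theta\delta}(1+100x\theta^2)\le e^{\theta(100x\theta-\delta)}=1 .
\]
By independence, $\E[e^{\theta\Phi(\C)}]\le1$ for every fixed partition $\C$.

Let $\mathcal P$ be the family of partitions with at most $xn+1$ coalitions. Then $|\mathcal P|\le(xn+1)^n$, and Jensen's inequality gives
\[
\E\Big[\max_{\C\in\mathcal P}\Phi(\C)\Big]\le\frac1\theta\ln\sum_{\C\in\mathcal P}\E\big[e^{\theta\Phi(\C)}\big]\le4400\,n\ln(xn+1).
\]
Given an arbitrary partition, merge two coalitions of size less than $1/x$ for as long as this is possible. The result belongs to $\mathcal P$. Every newly joined pair lies in a coalition of size less than $2/x$. There are thus at most $n/x$ such pairs, and $\Phi$ decreases by at most $10n$.

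Removing the conditioning, Lemma~\ref{lem:virtual} shows that every strategyproof mechanism has $\E[SW]\le4400\,n\ln(xn+1)+10n$. Comparing with \eqref{eq:optsmall} proves the theorem.
\end{proof}

Like Theorem~\ref{thm:duplex}, both proofs use only Bayesian strategyproofness.

For the upper bounds, we give mechanisms with constant ratio when the number $k$ of agents is small compared with $\max\{x,1/x\}$, and then apply Lemma~\ref{lem:blocks}. A \emph{clique} is a non-empty set of agents who all declare one another friends.

\begin{mechanism}{$\M_2$}
Fix a total order on the sets of agents in which larger sets come first. While agents remain, make the first clique of remaining agents a coalition and remove it.
\end{mechanism}

This mechanism may take time exponential in $k$. The estimate for greedy clique partitions used below is known \cite{DJLLP07}.

\begin{proposition}\label{prop:cliques}
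For $k$ agents with values in $\{-x,1\}$ and $k-1\le x/4$, Mechanism $\M_2$ is strategyproof and has ratio $4$.
\end{proposition}

\begin{proof}
Suppose that $i$ obtains $C$ when truthful and $C'$ by lying. If $C'$ contains an enemy of $i$, her utility in it is at most $k-2-x<0$, and the lie does not pay. Otherwise $C'$ is a clique in both runs. The runs agree until the first round in which one of them selects a set containing $i$. If the truthful run selects $C$ in that round, then $|C|\ge|C'|$. If not, it selects a set $D$ with $i\notin D$, while the other run selects $C'$. This contradicts the fixed order, because $D$ and $C'$ are available cliques in both runs.

Consider a coalition of an optimal partition with positive welfare. If it has $s$ members and $h$ enemy arcs, its welfare is $s(s-1)-(1+x)h$. Hence $h<s(s-1)/x\le s/4$. Deleting one endpoint of each enemy arc leaves a clique of size $q\ge s-h$. If $s\le4$, then $q=s$. Otherwise $q\ge\frac34s$ and $q-1\ge\frac23(s-1)$. In both cases $q(q-1)\ge s(s-1)/2$.

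List the members of this clique in the order in which $\M_2$ removes them. At the start of the round that removes the $j$-th one, at least $q-j+1$ of them remain, so her utility is at least $q-j$. Together they receive at least $q(q-1)/2\ge s(s-1)/4$. Summing over the coalitions completes the proof, since no agent has negative utility under $\M_2$.
\end{proof}

\begin{mechanism}{$\M_3$}
Make each agent active or passive by an independent fair coin, and let $P$ be the set of passive agents. Let $S$ be the largest set of active agents each of whom declares a friend in $P\cup S$. Form one coalition from $S$ and the passive agents declared friends by members of $S$. Leave all other agents alone.
\end{mechanism}

The set $S$ is well defined because its defining property is preserved under unions.

\begin{proposition}\label{prop:active}
For $k$ agents with values in $\{-x,0,1\}$ and $k-1\le1/(4x)$, Mechanism $\M_3$ is universally strategyproof and has ratio $8$.
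\end{proposition}

\begin{proof}
Fix the coins. The declarations of passive agents are ignored, so consider an active agent $i$. Let $S^*$ be the largest set of active agents that contains $i$ and in which every member other than $i$ declares a friend in $P\cup S^*$. Let $T^*$ be the set of passive agents declared friends by members of $S^*\setminus\{i\}$. Neither set depends on $d_i$.

If $i\in S$, then $S\subseteq S^*$, and so $i$ declares a friend in $P\cup S^*$. Conversely, if she declares such a friend, then $S^*\subseteq S$. Thus either $i$ declares no friend in $P\cup S^*$ and stays alone, or she joins $S^*\cup T^*\cup F$, where $F$ is the set of her declared passive friends.

If $i$ has no true friend in $P\cup S^*$, no declaration gives her positive utility, and the truth gives her $0$. Otherwise the truth gives her the best coalition of the form $S^*\cup T^*\cup F$, and her utility in it is at least $1-x(k-2)>0$. So she cannot gain by lying.

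Suppose that the coalition formed has $s$ members and contains $f$ friend arcs. Every member is an endpoint of one of these arcs, so $s\le2f$. The welfare is therefore at least $f-xs(k-1)\ge f/2$. Every friend arc from an active agent to a passive one lies inside the coalition. Hence $\E[f]$ is at least a quarter of the total number of friend arcs, which in turn is at least $\OPT$.
\end{proof}

\begin{corollary}\label{cor:two}
There is an absolute constant $c>0$ such that, for all $x>0$ and $\kappa=n\min\{x,1/x\}$,
\[
c\,\frac{\kappa}{\ln(\kappa+2)}\ \le\ \rho_{\{-x,1\}}(n)\ \le\ \max\{8,128\kappa\}.
\]
For $x\le1$ the same bounds hold for $\{-x,0,1\}$. For $x\ge11$ we have $\rho_{\{-x,1\}}(n)=\Theta(1+n/x)$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorems~\ref{thm:large} and~\ref{thm:small}, since $z/\ln(z+2)$ is increasing for $z>0$.

If $1/4<x<4$, Lemma~\ref{lem:pairs} gives ratio $n\le4\kappa$. Otherwise let $z=\max\{x,1/x\}\ge4$ and $k=\min\{n,\lfloor z/4\rfloor+1\}$. Proposition~\ref{prop:cliques} or Proposition~\ref{prop:active} gives ratio $8$ for $k$ agents. If $k=n$ we are done. If not, then $k-1\ge z/8$, and Lemma~\ref{lem:blocks} gives ratio $128n/z=128\kappa$.
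\end{proof}

\section{General valuations}\label{sec:general}

We can now classify all sets of values. The third case below extends the impossibility result of \cite{FMZ17} for $V=[-1,1]$, and uses their idea of an agent who exaggerates her dislike.

\begin{theorem}\label{thm:trichotomy}
Let $V\subseteq\mathbb{R}$ be a non-empty set that does not depend on $n$. Exactly one of the following cases applies.
\begin{enumerate}
\item $V\subseteq[0,\infty)$ or $V\subseteq(-\infty,0]$. Then $\rho_V(n)=1$.
\item $V$ contains values of both signs and is consistent. Then
\[
c_V\,\frac{n}{\ln n}\le\rho_V(n)\le n
\]
for some $c_V>0$. Moreover, $\rho_V(n)=\Theta(n)$ if $V$ contains $\{-p,0,p\}$ for some $p>0$, or $\{-q,p\}$ for some $q\ge11p>0$.
\item $V$ is not consistent. Then $\rho_V(n)=\infty$ for every $n\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, always return the grand coalition or always return singletons, according to the sign of the values.

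In the second case, the upper bound is Lemma~\ref{lem:pairs}. After scaling, $V$ contains $\{-x,1\}$ for some fixed $x>0$. The lower bounds then follow from Corollaries~\ref{cor:duplex} and~\ref{cor:two}.

In the third case there are positive numbers $p>q$ and $p'<q'$ with $p,p',-q,-q'\in V$. Suppose that a strategyproof mechanism has a finite ratio, so that its expected welfare is never negative. We consider three profiles.

In the first profile, agent $1$ gives value $p'$ to all others, and every other agent gives value $-q'$ to all others. Every pair has negative weight. Hence all agents are alone with probability $1$.

The second profile is obtained by changing the value of agent $1$ for agent $2$ to $p$. In the first profile, agent $1$ has only positive values and gets utility $0$. By strategyproofness, she must therefore be alone with probability $1$ in the second profile too. All pairs not containing her have negative weight, so again all agents are alone.

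The third profile is obtained from the second by changing the value of agent $2$ for agent $1$ to $-q$. Agent $2$ has only negative values, and she can secure utility $0$ by declaring as in the second profile. So she is alone with probability $1$. All pairs not containing her have negative weight, and the expected welfare is therefore at most $0$. But $\OPT\ge p-q>0$, a contradiction.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

For duplex ASHGs, randomization and a known prior do not give a sublinear ratio in the worst case, and neither does tolerating lies of bounded gain. Up to a logarithmic factor, the same linear barrier applies to strategyproof mechanisms for every fixed set of values that allows both friends and enemies.

Three questions remain open. The first is the optimal deterministic ratio for duplex ASHGs. By Theorem~\ref{thm:coin}, a superlinear lower bound would have to fail in the presence of a single random bit. The second is whether the logarithm in Theorem~\ref{thm:trichotomy} can be removed for all sets of values, for instance for $\{-1,1\}$. The third concerns the values $\{-x,0,1\}$ with $x$ growing with $n$, where our bounds place the ratio only between $\Omega(1+n/x)$ and $n$.

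\end{document}
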